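# A Short Proof of the Generalization Dynamics Theorem for Linear Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an elementary proof of the main theorem of Wang, Venkatesh and Judd on early stopping. The theorem expands the mean generalization error of a linear machine of fixed size, trained by gradient descent on $n$ examples. Its remainder is $O(M_n^2/n+n^{-3/2})$, uniformly over all epochs and all initial weights within distance $M_n$ of the target. We assume centered noise of constant variance, almost sure convergence of the algorithm (which forces bounded features), and integrability of the inverse empirical covariance at one sample size. The proof rests on a single recursion for the powers of a random matrix, and uses no limit theorem or concentration inequality. Under the same assumptions, $n^{-3/2}$ improves to $n^{-2}$, which is in general best possible.

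## 1 INTRODUCTION

A machine trained on noisy examples often predicts best before its training error has reached the minimum. To explain this, one needs the generalization error at every epoch, and to an accuracy finer than $1/n$, the order of the effect. Following work on linear networks such as [3], Wang, Venkatesh and Judd [11, Theorem 3.1] stated an expansion of this error in the eigenvalues of the feature covariance. They based on it a notion of effective machine size and an extension of Akaike's criterion [1]. Nonlinear machines were treated in [10].

For fixed training inputs, the error has a well-known exact formula [2, 8]. The work lies in averaging that formula over the inputs, uniformly in time. No proof is printed in [11], although its bibliography suggests the use of rates in the multivariate central limit theorem. We know of no complete published proof, and have not seen the dissertation [9], which may contain one.

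The closest proved result we know is that of Heckel and Yilmaz [6, Theorem 1]. They obtain the same curve with high probability for Gaussian data by comparison with an auxiliary iteration. Their error bound contains a noise term of order $1/n$, so it does not yield the expansion. Mourtada [7] treats the limit of training in expectation, by a PAC-Bayesian analysis of the smallest empirical eigenvalue. Cheng [5] treats gradient flow through resolvent estimates and contour integration. These works also address large dimension, which neither [11] nor the present paper does.

Our argument needs none of this machinery. One training step multiplies the distance to the least squares solution by a random matrix $B$. A two-line induction shows that $\mathbf E(B^t)$ differs from $(\mathbf EB)^t$ by at most a constant times the variance of $B$, whatever the value of $t$. The inequality of arithmetic and geometric means controls the inverse covariance, and substitution finishes the proof. There is no need to separate good samples from bad ones or early epochs from late ones, or to perturb eigenvectors.

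The ingredients have precedents. Comparing sample and population iterations by telescoping is standard [12, 6]. The cancellation of the linear term is the usual reason why a smooth function of a sample mean has bias $O(1/n)$. Splitting a sample into blocks is a familiar device in work on inverse moments, for which see [4, 7]. Our contribution is to combine them into a short and complete proof.

Section 2 describes the machine and the assumptions. Section 3 states and proves the theorem, and then sharpens it. Section 4 draws the consequences for effective size and size selection. Section 5 examines the role of the assumptions.

## 2 THE MACHINE AND ITS TRAINING

An input $X$ produces the output

$$y=\psi(X)'\alpha^*+\xi ,$$

where $\psi$ is a fixed map into $\mathbb R^d$, $\alpha^*$ is the target, and $\xi$ is noise. Let $\Phi=\mathbf E\,\psi(X)\psi(X)'$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Norms are Euclidean for vectors and spectral for matrices.

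The learner receives $n$ independent copies $(X_j,y_j)$ of $(X,y)$. Write $\psi_j=\psi(X_j)$ and

$$\hat\Phi=\frac1n\sum_{j=1}^n\psi_j\psi_j',\qquad \mathcal E_n(w)=\frac1n\sum_{j=1}^n(y_j-\psi_j'w)^2 .$$

Training starts from a nonrandom vector $\alpha_0=\alpha^*+\delta$ and follows $\alpha_{t+1}=\alpha_t-\frac\epsilon2\nabla\mathcal E_n(\alpha_t)$, with a fixed rate $\epsilon>0$. The coordinates of $\delta$ in an orthonormal eigenbasis of $\Phi$ are denoted $\delta_i$. Put

$$A=I-\epsilon\Phi,\qquad B=I-\epsilon\hat\Phi,\qquad H=\Phi-\hat\Phi ,$$

so that $\mathbf EB=A$ and $B-A=\epsilon H$.

The theorem in [11] refers to assumptions A1 to A3, but no conditions there carry those labels. We take them from Section 2 of that paper in the following form.

* **A1 (noise).** $\mathbf E[\xi\mid X]=0$ and $\mathbf E[\xi^2\mid X]=\sigma^2<\infty$.
* **A2 (convergence).** For all large $n$, $\|B\|<1$ almost surely.
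* **A3 (nondegeneracy).** At some one sample size $m$, the moment $K=\mathbf E\|\hat\Phi^{-1}\|$ is finite.

Assumption A2 says exactly that $\hat\Phi$ is nonsingular and that training converges from every starting point, as [11] requires. In place of A3, that paper bounds a smallest eigenvalue below by the reciprocal of a square integrable function. A single outer product has rank one, so we read this as a condition on $\hat\Phi$, and we weaken square integrability to integrability. Section 5 shows that, for noisy data and nonsingular $\hat\Phi$, A2 and A3 are needed for the theorem to make sense.

Let $\alpha_\infty=\hat\Phi^{-1}\frac1n\sum_j\psi_jy_j$ be the least squares solution. Since $\alpha_{t+1}-\alpha_\infty=B(\alpha_t-\alpha_\infty)$, we have

$$\alpha_t-\alpha^*=B^t\delta+(I-B^t)z,\qquad z=\alpha_\infty-\alpha^*=\hat\Phi^{-1}\frac1n\sum_{j=1}^n\psi_j\xi_j . \tag{1}$$

The generalization error of a weight vector $w$ is

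$$\mathcal E(w)=\mathbf E(y-\psi(X)'w)^2=\sigma^2+(w-\alpha^*)'\Phi(w-\alpha^*). \tag{2}$$

The theorem concerns its mean over training samples, which we write as $\bar{\mathcal E}(t)=\mathbf E\,\mathcal E(\alpha_t)$.

## 3 THE DYNAMICS OF GENERALIZATION

### 3.1 THE MAIN THEOREM

Throughout, $n$ is large enough that A2 applies and $n\ge2m$. Constants in $O(\cdot)$ may depend on $\epsilon$, $\sigma$ and the law of $\psi(X)$, but never on $n$, $t$, $\delta$ or $M_n$.

**Theorem 3.1** (stated in [11]) *Assume A1 to A3, and let $M_n>0$ be arbitrary. Uniformly over $\|\delta\|\le M_n$ and over the epochs $t=0,1,2,\dots$,*

$$\bar{\mathcal E}(t)=\bar{\mathcal E}(\infty)+\sum_{i=1}^d\Big[\lambda_i\delta_i^2(1-\epsilon\lambda_i)^{2t}-\frac{2\sigma^2}{n}(1-\epsilon\lambda_i)^t\big[1-\tfrac12(1-\epsilon\lambda_i)^t\big]\Big]+O\Big(\frac{M_n^2}{n}+n^{-3/2}\Big). \tag{3}$$

### 3.2 THE PROOF

Applying A2 at one fixed sample size $n_0$ gives $\|\psi_1\|^2\le n_0\|\hat\Phi\|<2n_0/\epsilon$, so the features are bounded. Thus $H$ is an average of $n$ independent, centered, bounded matrices. Summing the variances of its entries gives $\mathbf E\|H\|^2=O(1/n)$. Also $q=\|A\|\le\mathbf E\|B\|<1$. Define

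$$D_t=B^t-A^t,\qquad \eta=\frac{\|B-A\|}{1-q},\qquad v=\mathbf E\eta^2=O(1/n).$$

**Lemma 3.2** *Under A2, $\|D_t\|\le\eta$ almost surely and $\|\mathbf ED_t\|\le v$, for every $t$.*

*Proof.* We have $D_0=0$ and

$$D_{t+1}=AD_t+(B-A)B^t,\qquad \mathbf ED_{t+1}=A\,\mathbf ED_t+\mathbf E[(B-A)D_t], \tag{4}$$

where the second identity uses $\mathbf E(B-A)A^t=0$. By induction, $\|D_{t+1}\|\le q\eta+(1-q)\eta=\eta$ and $\|\mathbf ED_{t+1}\|\le qv+(1-q)v=v$. □

**Lemma 3.3** *Under A3, $\mathbf E\|\hat\Phi^{-1}\|^2\le4K^2$ for every $n\ge2m$.*

*Proof.* Take $k=\lfloor n/m\rfloor\ge2$ disjoint blocks of $m$ examples. Let $\mu_1,\dots,\mu_k$ be the smallest eigenvalues of their empirical covariances. Since $mk\ge n/2$,

$$\lambda_{\min}(\hat\Phi)\ge\frac mn(\mu_1+\dots+\mu_k)\ge\frac12(\mu_1\cdots\mu_k)^{1/k}.$$

By independence and the concavity of $x^{2/k}$, we get $\mathbf E\|\hat\Phi^{-1}\|^2\le4(\mathbf E\mu_1^{-2/k})^k\le4(\mathbf E\mu_1^{-1})^2=4K^2$. □

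*Proof of Theorem 3.1.* We allow $t=\infty$, with $A^t=B^t=D_t=0$. Given the inputs, $z$ has mean zero and covariance $\sigma^2\hat\Phi^{-1}/n$. The matrix $B$ is symmetric and commutes with $\hat\Phi$, so (1) and (2) give

$$\bar{\mathcal E}(t)=\sigma^2+\mathbf E\,\delta'B^t\Phi B^t\delta+\frac{\sigma^2}{n}\,\mathbf E\operatorname{tr}\big[\Phi\hat\Phi^{-1}(I-B^t)^2\big]. \tag{5}$$

Substitute $B^t=A^t+D_t$ in the second term. In the third, use $\Phi\hat\Phi^{-1}=I+H\hat\Phi^{-1}$ to write

$$\Phi\hat\Phi^{-1}(I-B^t)^2=(I-A^t)^2+D_{2t}-2D_t+H\hat\Phi^{-1}(I-B^t)^2 . \tag{6}$$

Evaluating the terms that involve only $A$ and $\Phi$ in the eigenbasis, we obtain

$$\bar{\mathcal E}(t)=\sigma^2+\sum_{i=1}^d\lambda_i\delta_i^2(1-\epsilon\lambda_i)^{2t}+\frac{\sigma^2}{n}\sum_{i=1}^d\big[1-(1-\epsilon\lambda_i)^t\big]^2+R_t+\frac{\sigma^2}{n}W_t, \tag{7}$$

where

$$\begin{aligned}
R_t&=2\delta'A^t\Phi(\mathbf ED_t)\delta+\mathbf E\,\delta'D_t\Phi D_t\delta+\frac{\sigma^2}{n}\operatorname{tr}(\mathbf ED_{2t}-2\mathbf ED_t),\\
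W_t&=\mathbf E\operatorname{tr}\big[H\hat\Phi^{-1}(I-B^t)^2\big].
\end{aligned}$$

Lemma 3.2 bounds $R_t$. Since $\|I-B^t\|\le2$, the Cauchy–Schwarz inequality and Lemma 3.3 bound $W_t$:

$$|R_t|\le3v\Big(\lambda_1M_n^2+\frac{\sigma^2d}{n}\Big)=O\Big(\frac{M_n^2}{n}+n^{-2}\Big),\qquad |W_t|\le8dK\sqrt{\mathbf E\|H\|^2}=O(n^{-1/2}).$$

Subtract from (7) its value at $t=\infty$. The identity $(1-a)^2-1=-2a(1-\frac12a)$ then gives (3). □

### 3.3 THE ORDER OF THE REMAINDER

The proof of the main theorem is complete. A second use of (6) improves its remainder.

**Corollary 3.4** *Under A1 to A3, $W_t=O(1/n)$ uniformly for $0\le t\le\infty$. Hence (3) holds with remainder $O(M_n^2/n+n^{-2})$.*

*Proof.* Since $q<1$, we have $\lambda_d>0$. Multiply (6) on the left by $H\Phi^{-1}$ and take the expected trace. The left side becomes $W_t$, and the first term on the right vanishes because $\mathbf EH=0$. Therefore

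$$|W_t|\le\frac d{\lambda_d}\,\mathbf E\big[\,3\eta\|H\|+4\|H\|^2\|\hat\Phi^{-1}\|\,\big].$$

An average of $n$ independent copies of a centered variable $Z$ has fourth moment at most $3\mathbf EZ^4/n^2$, as one sees by expanding the power. Applied to each entry, this gives $\mathbf E\|H\|^4=O(n^{-2})$. Both terms above are now $O(1/n)$, by Cauchy–Schwarz and Lemma 3.3. □

REMARK: This order is attained. Take $d=1$, $\sigma>0$, $\epsilon=\frac12$, and $\psi(X)^2$ uniform on $\{1,2\}$. By (5), the remainder in (3) at $t=1$ equals

$$\lambda_1\epsilon^2\delta^2\,\mathbf EH^2-\frac{\sigma^2}{n}\,\mathbf E\frac{H^2}{\lambda_1\hat\Phi}.$$

Here $\mathbf EH^2=1/(4n)$ and $1\le\hat\Phi\le2$. At one of $\delta=0$ and $\delta=M_n$, the remainder is therefore at least a constant multiple of $M_n^2/n+n^{-2}$ in absolute value.

## 4 EFFECTIVE SIZE AND SIZE SELECTION

The *effective size* introduced in [11] is $d(t)=\sum_i[1-(1-\epsilon\lambda_i)^t]^2$. It appears directly in (7), so the proof above also establishes Theorem 4.1 of that paper. The penalty in its size selection criterion follows from the same estimates.

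**Corollary 4.1** *Under A1 to A3, uniformly over $\|\delta\|\le M_n$ and $0\le t\le\infty$,*

$$\bar{\mathcal E}(t)=\mathbf E\,\mathcal E_n(\alpha_t)+\frac{2\sigma^2}{n}\sum_{i=1}^d\big[1-(1-\epsilon\lambda_i)^t\big]+O\Big(\frac{M_n^2}{n}+n^{-2}\Big).$$

*Proof.* With $e=\alpha_t-\alpha^*$, the training error is $\frac1n\sum_j\xi_j^2-2z'\hat\Phi e+e'\hat\Phi e$. By (1) and (2),

$$\begin{aligned}
\bar{\mathcal E}(t)-\mathbf E\,\mathcal E_n(\alpha_t)&=2\mathbf E\,z'\hat\Phi e+\mathbf E\,e'He\\
&=\frac{2\sigma^2}{n}\operatorname{tr}(I-A^t-\mathbf ED_t)+\delta'\mathbf E[B^tHB^t]\delta+\frac{\sigma^2}{n}W_t .
\end{aligned}$$

Since $\mathbf EH=0$, we have $\mathbf E[B^tHB^t]=\mathbf E[D_tHB^t+A^tHD_t]$. The norm of this matrix is at most $2\mathbf E[\eta\|H\|]=O(1/n)$. Lemma 3.2 and Corollary 3.4 bound $\mathbf ED_t$ and $W_t$. □

At $t=\infty$ the penalty is Akaike's $2\sigma^2d/n$.

## 5 THE ROLE OF THE ASSUMPTIONS

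Suppose, as in [11], that A1 holds, that $\Phi$ is finite and positive definite, and that $\hat\Phi$ is almost surely nonsingular for large $n$. Let $\sigma>0$. Then (5) remains valid, with infinite values allowed.

If the limit of training exists for all starting points in a ball, then $B^t$ converges, by (1). As $1$ is not an eigenvalue of $B$, this is A2. If the limit has finite mean error, then A3 holds, because (5) gives $\bar{\mathcal E}(\infty)\ge\sigma^2\lambda_d\,\mathbf E\|\hat\Phi^{-1}\|/n$. In this setting, then, Theorem 3.1 covers every case in which the limit of training exists and has finite mean error.

Nor can unbounded features be admitted by declaring $\alpha_\infty$ to be the least squares solution. For such features, $s=\|\hat\Phi\|$ exceeds $2/\epsilon$ with positive probability at every $n$. By (5) and Fatou's lemma,

$$\bar{\mathcal E}(t)\ge\frac{\sigma^2\lambda_d}{n}\,\mathbf E\frac{[1-(1-\epsilon s)^t]^2}{s}\longrightarrow\infty\qquad(t\to\infty),$$

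whereas the sum in (3) tends to zero whenever $\epsilon\lambda_1<2$.

The expansion can be recovered by averaging only over the event $\Omega=\{\|B\|<1\}$, on which training converges to a unique limit. This also allows $\hat\Phi$ to be singular with positive probability.

**Corollary 5.1** *Assume A1, $\mathbf E\|\psi(X)\|^4<\infty$, $\|I-\epsilon\Phi\|<1$, and $\mathbf E[\|\hat\Phi^{-1}\|^2\mathbf 1_\Omega]=O(1)$. Then (3) holds, with the same uniformity, for $\bar{\mathcal E}(t)=\mathbf E[\mathcal E(\alpha_t)\mid\Omega]$.*

*Proof.* The fourth moment gives $\mathbf E\|H\|^2=O(1/n)$ and $v=O(1/n)$ as before. Outside $\Omega$ we have $\|B-A\|\ge1-q$, that is, $\eta\ge1$. Hence $\mathbf P(\Omega^c)\le v$ and

$$\|\mathbf E[(B-A)\mathbf 1_\Omega]\|=\|\mathbf E[(B-A)\mathbf 1_{\Omega^c}]\|\le(1-q)v .$$

On $\Omega$, the first recursion in (4) still gives $\|D_t\|\le\eta$. The second, written for $\mathbf E[D_t\mathbf 1_\Omega]$, gains the term $\mathbf E[(B-A)\mathbf 1_\Omega]A^t$, so induction gives $\|\mathbf E[D_t\mathbf 1_\Omega]\|\le2v$.

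The event $\Omega$ depends only on the inputs, so (5) and (7) hold with expectations conditional on $\Omega$. Since $\mathbf P(\Omega)\to1$, the bounds on $R_t$ and $W_t$ in Section 3.2 change only by constant factors. □

REMARK: The last hypothesis holds in two common cases with $\Phi$ positive definite.

1. For centered Gaussian features, the inverse Wishart formula $\mathbf E\hat\Phi^{-1}=\frac{n}{n-d-1}\Phi^{-1}$, valid for $n\ge d+2$, gives A3. Lemma 3.3 then applies.
2. For features with finitely many values, $n\hat\Phi$ dominates the sum of $uu'$ over the distinct observed values $u$. There are finitely many such sums, and on $\Omega$ the sum is nonsingular, so $\|\hat\Phi^{-1}\|=O(n)$ there. Moreover $\|\hat\Phi^{-1}\|\le2/\lambda_d$ unless $\|H\|>\lambda_d/2$. That event has probability $O(n^{-2})$, by the fourth moment bound in Section 3.3.

## 6 CONCLUDING REMARKS

Uniformity in time comes from one feature of the recursion (4). Each step shrinks the accumulated discrepancy by the factor $q$, and the new discrepancy it adds has a mean of second order in the sampling error. With one inverse moment bound, this proves the theorem of [11] under A1 to A3 and determines the worst-case order of its remainder.

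We have not treated the corollaries of [11] on the three phases of learning. When the initial error is of order one, the remainder $M_n^2/n$ is as large as the gain from early stopping, so those statements need an argument beyond (3). We have also kept $d$ fixed. When it grows with $n$, finer tools such as those of [5, 7] are needed.
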